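\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\dE}{\mathbb{E}}
\newcommand{\dP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator*{\Argmax}{Arg\,max}
\newcommand{\step}[1]{\medskip\noindent\underline{\emph{#1:}}}

\title{Hidden Convexity and Exact Relaxations\\ for Graph Alignment at Constant Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The standard convex relaxations of graph alignment minimize $\|AX-XB\|_F$ over the Birkhoff polytope or a larger polytope. For correlated Gaussian Orthogonal Ensemble (GOE) matrices, the Birkhoff solution moves away from the hidden permutation $\Pi^\star$ once the noise $\sigma$ exceeds about $n^{-1/2}$. We give a convex relaxation over the same polytope whose solution \emph{equals} $\Pi^\star$, without rounding, up to a \emph{constant} noise level. It also compares the entrywise absolute values of $A$ and $B$, and it rewards the norm of $X$. Such a reward ordinarily destroys convexity. We prove that, for random $A$ and \emph{every} $B$, the resulting quadratic form has at most one negative eigenvalue, which turns the relaxation into a second-order cone program in $n^2+1$ variables. We locate its phase transition exactly and show that it tolerates adversarial noise of constant relative size. The same construction is exact at constant noise for correlated Erd\H{o}s--R\'enyi graphs of average degree between $\log^3 n$ and $n/2$.
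\end{abstract}

\section{Introduction}

Graph alignment asks for the vertex correspondence between two noisy copies of a graph. Given their symmetric adjacency matrices $A,B\in\mathbb{R}^{n\times n}$, the natural estimator minimizes $\|A\Pi-\Pi B\|_F$ over the set $\cP_n$ of permutation matrices. This is a quadratic assignment problem (QAP), which is hard in the worst case \cite{MMS}.

We work with two standard models. In both, $B=\Pi^{\star\top}B'\Pi^\star$, where $\Pi^\star\in\cP_n$ is unknown and $B'$ is a noisy copy of $A$.
\begin{itemize}
\item \emph{Gaussian model.} Here $B'=A+\sigma Z$, where $A$ and $Z$ are independent GOE matrices with variance $1/n$ off the diagonal and $2/n$ on it.
\item \emph{Erd\H{o}s--R\'enyi model.} The first graph is $G(n,p)$ with $\log^3 n/n\le p\le 1/2$. The second is obtained by resampling each vertex pair independently with probability $\sigma^2/2$. Put $d=np(1-p)$. The matrices $A$ and $B'$ have zero diagonal and off-diagonal entries $(\text{edge indicator}-p)/\sqrt d$.
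\end{itemize}
In either case $\dE A_{ij}^2=1/n$ and $\dE(A_{ij}-B'_{ij})^2=\sigma^2/n$ for $i\ne j$.

The usual convex relaxation of the QAP is
\begin{equation}\label{eq:old}
\min_{X\in\cC_n}\|AX-XB\|_F^2 .
\end{equation}
Three feasible sets $\cC_n$ have been studied: the Birkhoff polytope $\cB_n$ of doubly stochastic matrices, and the larger sets
\[
\cH_n=\Big\{X\in[0,1]^{n\times n}:\sum_{i,j}X_{ij}=n\Big\},\qquad
\Delta_n=\Big\{X\in\mathbb{R}_+^{n\times n}:\sum_{i,j}X_{ij}=n\Big\}.
\]
In the Gaussian model, the squared distance from the Birkhoff minimizer to $\Pi^\star$ passes from $o(n)$ to $\Omega(n)$ at $\sigma=n^{-1/2+o(1)}$ \cite{MVVW,VWM}. The cause is a mismatch of scales. The objective is of order $\sigma^2n$ at $\Pi^\star$. It is only of order $1$ at the uninformative point $J/n$, where $J$ is the all-ones matrix, simply because $J/n$ has small norm.

Since $\|\Pi\|_F^2=n$ on $\cP_n$, one may remove this bias by subtracting $\mu\|X\|_F^2$ from the objective. But the map $X\mapsto AX-XB$ has many eigenvalues near zero, so this creates many concave directions. We show that at most one concave direction remains if each graph is represented by a few suitable matrices instead of a single one.

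Associate with $A$ symmetric matrices $A_1,\dots,A_m$, called its \emph{layers}, and build $B_1,\dots,B_m$ from $B$ by the same rule. Define
\[
F(X)=\sum_{t=1}^m\|A_tX-XB_t\|_F^2,\qquad q(X)=\mu\|X\|_F^2-F(X).
\]
The relaxation studied in this paper is
\begin{equation}\label{eq:new}
X^\star\in\Argmax\Big\{\sqrt{q(X)}\;:\;X\in\cC_n,\ q(X)\ge0\Big\}.
\end{equation}
When it is feasible, its solutions are the global minimizers of $F(X)-\mu\|X\|_F^2$ over $\cC_n$. In the Gaussian model we use two layers,
\begin{equation}\label{eq:layersG}
A_1=A,\qquad A_2=|A|\quad\text{(entrywise absolute value)}.
\end{equation}
Then $\|A\Pi-\Pi B\|_F^2\le F(\Pi)\le2\|A\Pi-\Pi B\|_F^2$ for every $\Pi\in\cP_n$. For an unweighted graph, $|A|$ is essentially an affine function of $A$, so we use degrees instead. Let $\Phi$ be the standard normal distribution function, let $D_A=\operatorname{diag}(\Phi(A\one))$, and take
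\begin{equation}\label{eq:layersER}
A_1=A,\qquad A_t=\varphi_t(A)\,D_A\,\varphi_t(A)\quad(t=2,3,4),
\end{equation}
where $\varphi_2(x)=x$, $\varphi_3(x)=x^2-1$ and $\varphi_4(x)=x^2+x-1$.

\subsection{Related Work and Main Contribution}

Table~\ref{tab:comparison} lists the guarantees closest to ours. Araya and Tyagi \cite{AT} proved that \eqref{eq:old} is exact without noise. Varma, Waldspurger and Massouli\'e \cite{VWM} proved the failure of Frobenius proximity above $n^{-1/2}$, and Massouli\'e, Varma, Vassaux and Waldspurger \cite{MVVW} proved the matching positive result. The latter paper is our starting point. It identifies the small eigenvalues of $X\mapsto AX-XA$ as the obstacle, and it separates them from the others with a band projection, a device that we reuse.

Fan, Mao, Wu and Xu \cite{FMWX} drop non-negativity, add a ridge penalty, and recover $\Pi^\star$ by rounding at inverse polylogarithmic noise. Ling \cite{Ling} gives a sufficient condition for exactness of a semidefinite relaxation in terms of eigenvalue gaps and eigenvectors. For correlated Bernoulli graphs, Lyzinski et al.\ \cite{Lyz} showed that $\Pi^\star$ solves an indefinite relaxation, which is intractable in general, and does not solve the convex one.

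Our main contribution is that \eqref{eq:new} has both of the desired properties: it is convex, and it is exact at constant noise. We know of no earlier published convex relaxation with this guarantee in either model. Algorithms of other kinds already reach constant noise \cite{DL,MRT,MWXY}, and we do not enlarge their range. Our guarantee under adversarial noise is incomparable with that of Li \cite{Li}, who allows arbitrary changes to a principal minor of size $o(n/\log^{20}n)$ in both matrices.

\begin{table}[h]
\centering\small
\begin{tabular}{|l|l|l|l|c|}
\hline
\textbf{Paper}&\textbf{Model}&\textbf{Relaxation}&\textbf{Guarantee}&\textbf{Noise $(\sigma)$}\\ \hline
\cite{VWM}&Gaussian&\eqref{eq:old} on $\cB_n$&squared error $o(n)$&$n^{-1-\epsilon}$\\
\cite{MVVW}&Gaussian&\eqref{eq:old} on $\cB_n,\cH_n$&squared error $o(n)$&$o(n^{-1/2}/\log^4n)$\\
\cite{FMWX}, I&Gaussian&ridge (GRAMPA)&rounds to $\Pi^\star$&$c/\log n$\\
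\cite{FMWX}, II&Erd\H{o}s--R\'enyi&ridge (GRAMPA)&rounds to $\Pi^\star$&$1/\mathrm{polylog}\,n$\\ \hline
This paper&both&\eqref{eq:new} on $\cB_n,\cH_n$&$X^\star=\Pi^\star$&constant\\ \hline
\end{tabular}
\caption{Sufficient conditions for the success of convex relaxations.}
\label{tab:comparison}
\end{table}

Several ingredients come from elsewhere. Concave corrections to \eqref{eq:old} underlie the PATH and DS++ heuristics \cite{ZBV,DML}. The quasiconvexity of quadratic forms with one negative eigenvalue is classical \cite{CF}. Nonlinear edge comparisons and degree statistics are familiar in graph matching \cite{LH,DMWX}. The spectral gap that we need is a form of quantum expansion \cite{Has,Pis}, and the principle that it makes approximate intertwiners nearly unitary appears in \cite{Pis}.

\section{Main Result}

Throughout, $C$ and $c$ denote positive absolute constants, and ``w.h.p.'' means with probability $1-o(1)$. We write $\|\cdot\|_2$ for the operator or Euclidean norm, $\|\cdot\|_*$ for the nuclear norm, and $[A,X]=AX-XA$. For independent standard normal variables $x$ and $z$, define
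\[
h(\sigma)=\sigma^2+\dE\big(|x+\sigma z|-|x|\big)^2=2\sigma^2-\frac4\pi(\sigma-\arctan\sigma).
\]
This function is increasing and lies between $\sigma^2$ and $2\sigma^2$.

\begin{theorem}\label{thm:G}
There is an absolute constant $\mu_0>0$ with the following property. Fix $\mu\in(0,\mu_0]$ and $\sigma\ge0$. Consider the Gaussian model with the layers \eqref{eq:layersG}, and let $\cC_n$ be $\cB_n$ or $\cH_n$. Then the following hold w.h.p.
\begin{enumerate}
\item[(a)] For every symmetric matrix $B$, the program \eqref{eq:new} is convex and can be written as a second-order cone program in $n^2+1$ variables.
\item[(b)] If $h(\sigma)<\mu$, its unique solution is $X^\star=\Pi^\star$.
\item[(c)] If $h(\sigma)>\mu$, every feasible point $X$, if there is one, satisfies $\|X-\Pi^\star\|_F^2=(1+o(1))n$.
\item[(d)] For every symmetric $B$ and every $\Pi\in\cP_n$ with $\|A\Pi-\Pi B\|_F^2\le\mu n/2$, every solution satisfies
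\[
\|X^\star-\Pi\|_F^2\le\frac4\mu\,\|A\Pi-\Pi B\|_F^2 .
\]
If each row of $A\Pi-\Pi B$ has norm at most $\mu/20$, then $X^\star=\Pi$.
\end{enumerate}
Parts (a) and (c), and the inequality in (d), also hold for $\cC_n=\Delta_n$.
\end{theorem}

\begin{theorem}\label{thm:ER}
There are absolute constants $\mu_0,c>0$ with the following property. Fix $\mu\in(0,\mu_0]$ and let $\sigma\le c\mu$. Consider the Erd\H{o}s--R\'enyi model with the layers \eqref{eq:layersER}, and let $\cC_n$ be $\cB_n$ or $\cH_n$. Then w.h.p.\ \eqref{eq:new} can be written as a second-order cone program in $n^2+1$ variables, and its unique solution is $\Pi^\star$.
\end{theorem}

Parts (b) and (c) of Theorem~\ref{thm:G} describe an all-or-nothing transition at the constant $\sigma=h^{-1}(\mu)$, where the squared error jumps from $0$ to $(1+o(1))n$ or the program becomes infeasible. In part (d), the matrix $B$ may be chosen after seeing $A$. Since the rows of $A$ have norm close to $1$, the perturbations allowed there have constant relative size.

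These results concern a modified objective. They do not settle whether the minimizer of \eqref{eq:old} itself stays diagonally dominant far above $n^{-1/2}$, a question raised in \cite{MVVW}. Corollary~\ref{cor:small} shows, however, that a modification with weight $O(\sigma^2)$ is enough for exactness. Our constants are small and we have not optimized them.

\section{Proof of Theorems~\ref{thm:G} and~\ref{thm:ER}}

Both constructions of layers commute with relabeling the vertices, and the sets $\cC_n$ are invariant under multiplication by permutation matrices. We may therefore take the permutation under consideration to be the identity, so that $B=B'$ in the random models.

Say that the layers $A_1,\dots,A_m$ \emph{have gap $\gamma>0$} if
\begin{equation}\label{eq:gap}
\sum_t\|[A_t,Y]\|_F^2\ge\gamma\|Y\|_F^2\qquad\text{for all }Y\in\mathbb{R}^{n\times n}\text{ with }\Tr Y=0 .
\end{equation}
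By taking real and imaginary parts, \eqref{eq:gap} extends to complex $Y$. We first show that this property of $A$ alone controls the relaxation for every $B$.

\subsection{The Deterministic Part}

Put $E_t=A_t-B_t$, $G^{(t)}=A_tE_t-E_tB_t$ and $G=\sum_tG^{(t)}$. Expanding the square gives
\begin{equation}\label{eq:expand}
F(I)=\Tr G,\qquad F(aI+W)=a^2F(I)+2a\langle G,W\rangle+F(W).
\end{equation}

\begin{proposition}\label{prop:det}
Let $A_1,\dots,A_m$ have gap $\gamma$, and let $B_1,\dots,B_m$ be arbitrary real symmetric matrices. Put $\Gamma=\gamma/250$, let $0<\mu\le\Gamma/5$, and let $\cC_n$ be $\cB_n$, $\cH_n$ or $\Delta_n$.
\begin{enumerate}
\item[(a)] The second smallest eigenvalue of the quadratic form $F$ exceeds $\Gamma$. The program \eqref{eq:new} is convex and can be written as a second-order cone program.
\item[(b)] If $F(I)\le\mu n$, then every solution satisfies $\|X^\star-I\|_F^2\le2F(I)/\mu$.
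\item[(c)] Suppose that $\cC_n\subset\cH_n$, that $\Tr G<\mu n$, and that $G_{kk}-G_{ij}<\mu$ for all $k$ and all $i\ne j$. Then $I$ is the unique solution. The conditions on $G$ hold if all rows of the $A_t$ have norm at most $r$, all rows of the $E_t$ have norm at most $\eta$, and $2m\eta(2r+\eta)<\mu$.
\end{enumerate}
\end{proposition}

\begin{proof}
The proof has five parts.

\step{Matrices of low energy are nearly unitary}
Let $X=U_1\Sigma U_2^*$ be a singular value decomposition of a complex matrix, with singular values $s_i$, and let $Y=U_1\Sigma U_1^*$. The next computation is a version of the Araki--Yamagami inequality \cite{AY}. Fix $t$, and let $a=U_1^*A_tU_1$ and $b=U_2^*B_tU_2$. These matrices are Hermitian, so pairing the terms $(i,j)$ and $(j,i)$ gives
\begin{align*}
2\|A_tX-XB_t\|_F^2
&=\sum_{i,j}\Big(|a_{ij}s_j-s_ib_{ij}|^2+|a_{ij}s_i-s_jb_{ij}|^2\Big)\\
&=\sum_{i,j}\Big((s_i-s_j)^2\big(|a_{ij}|^2+|b_{ij}|^2\big)+2s_is_j|a_{ij}-b_{ij}|^2\Big)
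\ \ge\ \|[A_t,Y]\|_F^2 .
\end{align*}
Let $s=\|X\|_*/n$ and $U=U_1U_2^*$. Summing over $t$ and applying \eqref{eq:gap} to $Y-sI$, we obtain
\begin{equation}\label{eq:unitary}
\|X-sU\|_F^2=\|X\|_F^2-\frac{\|X\|_*^2}{n}\le\frac2\gamma\,F(X).
\end{equation}

\step{There is at most one direction of low energy}
Suppose that $F(X)\le\Gamma\|X\|_F^2$ on a real plane. The same inequality then holds on its complexification. Choose an orthogonal basis $X_1,X_2$ of the plane with $\|X_j\|_F^2=n$, and put $\alpha=2\Gamma/\gamma=0.008$. By \eqref{eq:unitary},
\[
X_j=\tau_jO_j+R_j,\qquad O_j\text{ unitary},\quad 0\le\tau_j\le1,\quad\|R_j\|_F^2\le\alpha n .
\]
For $|z|=1$ we have $\|X_1+zX_2\|_F^2=2n$. Applying \eqref{eq:unitary} to this matrix, and then the triangle inequality, gives
\[
n\sqrt{2(1-\alpha)}\le\|X_1+zX_2\|_*\le\|\tau_1I+z\tau_2O_1^*O_2\|_*+\sqrt n\,\|R_1+zR_2\|_F .
\]
Average over $z$ uniform on the unit circle. Diagonalizing the unitary matrix $O_1^*O_2$ shows that the first term on the right has mean $n\,\dE|\tau_1+z\tau_2|$. This is a convex function of $(\tau_1,\tau_2)\in[0,1]^2$, so it is at most its largest value at a corner, which is $4n/\pi$. By Cauchy--Schwarz, the second term has mean at most $n\sqrt{2\alpha}$. Hence
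\[
1.408<\sqrt{2(1-\alpha)}\le\frac4\pi+\sqrt{2\alpha}<1.400,
\]
a contradiction. So the second smallest eigenvalue of $F$ exceeds $\Gamma$.

We record one consequence. If $W\ne0$ and $\Tr W=0$, the restriction of $F$ to the plane spanned by $I$ and $W$ is positive semidefinite and has an eigenvalue above $\Gamma$. Its trace therefore exceeds $\Gamma$, that is,
\begin{equation}\label{eq:perp}
F(W)\ge\big(\Gamma-F(I)/n\big)\|W\|_F^2\qquad\text{whenever }\Tr W=0 .
\end{equation}

\step{Convexity}
Let $\lambda\ge0$ be the smallest eigenvalue of $F$, with unit eigenvector $V$. If $\lambda>\mu$, the feasible set is empty. Otherwise, write $X=\langle V,X\rangle V+X^\perp$. There is a linear map $N$ such that
\[
q(X)=(\mu-\lambda)\langle V,X\rangle^2-\|N(X)\|_F^2,\qquad
\|N(X)\|_F^2\ge(\Gamma-\mu)\|X^\perp\|_F^2\ge4\mu\|X^\perp\|_F^2 .
\]
Every feasible $X$ is nonzero, and so satisfies $\|X^\perp\|_F\le\frac12|\langle V,X\rangle|$ and $\langle V,X\rangle\ne0$. Two feasible points with opposite signs of $\langle V,\cdot\rangle$ would then have a negative inner product. This is impossible for matrices with non-negative entries. We may thus choose the sign of $V$ so that $\langle V,X\rangle>0$ on the feasible set.

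Consequently, for $X\in\cC_n$ and $y\ge0$, the condition $y^2\le q(X)$ is equivalent to
\begin{equation}\label{eq:soc}
\big(y^2+\|N(X)\|_F^2\big)^{1/2}\le\sqrt{\mu-\lambda}\;\langle V,X\rangle .
\end{equation}
So the feasible set is convex, $\sqrt q$ is concave on it, and \eqref{eq:new} maximizes $y$ subject to \eqref{eq:soc} and $X\in\cC_n$. One computes $V$ and $N$ by diagonalizing $F$, and finds the sign of $V$ by trying both. This proves (a).

\step{Stability}
Suppose that $F(I)\le\mu n$, so that $I$ is feasible. Write $X^\star=aI+W$ with $\Tr W=0$. Then $a\in[0,1]$ because $X^\star\in\Delta_n$. We have $F(W)\le2F(X^\star)+2F(I)$, while \eqref{eq:perp} gives $F(W)\ge4\mu\|W\|_F^2$. Hence
\[
\mu n-F(I)=q(I)\le q(X^\star)\le\mu a^2n-\mu\|W\|_F^2+F(I).
\]
Part (b) follows, since $\|X^\star-I\|_F^2=(1-a)^2n+\|W\|_F^2\le(1-a^2)n+\|W\|_F^2$.

\step{Exactness}
Under the hypotheses of (c) we have $q(I)>0$. Let $X\ne I$ be feasible. Since $X\in\cH_n$, the number $b=n-\Tr X$ is positive. The diagonal entries of $X-I$ are non-positive with sum $-b$, and the other entries are non-negative with sum $b$. By \eqref{eq:expand}, the derivative of $q$ at $I$ in the direction $X-I$ is
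\[
2\langle\mu I-G,X-I\rangle\le2b\Big(-\mu+\max_kG_{kk}-\min_{i\ne j}G_{ij}\Big)<0 .
\]
As $\sqrt q$ is concave on the segment from $I$ to $X$, we get $q(X)<q(I)$. Finally, under the row bounds, Cauchy--Schwarz gives $|G_{ij}|\le m\eta(2r+\eta)<\mu/2$ for all $i,j$, which implies both conditions on $G$.
\end{proof}

\subsection{The Random Models}

Two probabilistic facts are needed. The first is the main one, and is proved in Section~\ref{sec:gap}.

\begin{lemma}\label{lem:gap}
There is an absolute constant $\gamma_0\in(0,1]$ such that, in both models, the layers of $A$ have gap $\gamma_0$ w.h.p.
\end{lemma}

The second controls the noise, and is proved in Appendix~\ref{app:noise}.

\begin{lemma}\label{lem:noise}
Let $\sigma\le1$, possibly depending on $n$. The following hold w.h.p.
\begin{enumerate}
\item[(a)] In the Gaussian model, put $\kappa=(\dE|x+\sigma z|-\dE|x|)^2$. Up to an error of at most $C\sigma\sqrt{\log n/n}$ in every entry,
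\[
G^{(1)}=\sigma^2I,\qquad G^{(2)}=\big(h(\sigma)-\sigma^2\big)I+\kappa(J-I).
\]
\item[(b)] In the Erd\H{o}s--R\'enyi model, all rows of the $A_t$ have norm at most $C$, and all rows of the $E_t$ have norm at most $C\sigma+o(1)$.
\end{enumerate}
\end{lemma}

Let $\Gamma=\gamma_0/250$ and take $\mu_0\le\Gamma/5$. Theorem~\ref{thm:ER} follows at once from Lemmas~\ref{lem:gap} and~\ref{lem:noise}(b), together with Proposition~\ref{prop:det}(a) and the row criterion in Proposition~\ref{prop:det}(c).

\begin{proof}[Proof of Theorem~\ref{thm:G}]
Part (a) follows from Lemma~\ref{lem:gap} and Proposition~\ref{prop:det}(a). For (d), note that $|A|-|B|$ is dominated entrywise in absolute value by $A-B$. So $F(I)\le2\|A-B\|_F^2$, and Proposition~\ref{prop:det}(b) gives the inequality. The rows of $A$ and $|A|$ have norm at most $2$ w.h.p., so the row criterion applies with $m=r=2$ and $\eta=\mu/20$.

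\step{Below the threshold}
If $h(\sigma)<\mu$, Lemma~\ref{lem:noise}(a) gives $G_{kk}=h(\sigma)+o(1)$ and $G_{ij}\ge-o(1)$ uniformly. Proposition~\ref{prop:det}(c) then proves (b).

\step{Above the threshold}
First suppose that $\mu<h(\sigma)\le\Gamma/2$. Write a feasible $X\in\Delta_n$ as $aI+W$ with $\Tr W=0$ and $a\in[0,1]$. Then $\sum_{i,j}|W_{ij}|\le2n$ and $\langle J,W\rangle=(1-a)n\ge0$. Lemma~\ref{lem:noise}(a) therefore gives $\langle G,W\rangle\ge-o(n)$ and $F(I)=(h(\sigma)+o(1))n$. By \eqref{eq:perp}, $F(W)\ge2\mu\|W\|_F^2$. Now \eqref{eq:expand} yields
\[
0\le q(X)\le-\big(h(\sigma)-\mu\big)a^2n-\mu\|W\|_F^2+o(n).
\]
Hence $\|X\|_F^2=o(n)$, which proves (c) in this range.

Next suppose that $h(\sigma)>\Gamma/2$, so that $b:=\sqrt{1+\sigma^2}\ge\sqrt{1+\Gamma/4}$. W.h.p.,
\[
\|B\|_F-\|A\|_F=(b-1+o(1))\sqrt n,\qquad\|A\|_2+\|B\|_2\le5b .
\]
By \eqref{eq:unitary}, a feasible $X$ has the form $sU+R$ with $U$ unitary, $\|R\|_F\le\sqrt{2\mu/\gamma_0}\,\|X\|_F$ and $s\sqrt n\ge\frac34\|X\|_F$. Since $\|AU-UB\|_F\ge\|B\|_F-\|A\|_F$, we obtain
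\[
\sqrt\mu\ge\frac{\|AX-XB\|_F}{\|X\|_F}\ge\frac{b-1}{2}-5b\sqrt{2\mu/\gamma_0}.
\]
The ratio $(b-1)/b$ is bounded below by an absolute constant, so this is false if $\mu_0$ is small enough. The program is then infeasible.
\end{proof}

\subsection{Discussion on the two modifications}

The two changes to \eqref{eq:old} have separate roles. The term $\mu\|X\|_F^2$ prevents the solution from shrinking and makes the vertex $\Pi^\star$ a strict optimum. The additional layers keep the problem convex. A single layer never has a gap, because it commutes with its own spectral projections.

In \eqref{eq:layersER}, the pair $(A,D_A)$ would already have a gap. At constant noise, however, a few vertices change their degree quantile substantially, and they would violate the hypothesis of Proposition~\ref{prop:det}(c). The matrices $\varphi_t(A)$ have uniformly small entries, so they average this error over many vertices.

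Both changes can be given a weight that vanishes with the noise.

\begin{corollary}\label{cor:small}
There is an absolute constant $C_0$ such that, in the Gaussian model with $\sqrt{\log n/n}\ll\sigma\le C_0^{-1/2}$, w.h.p.\ $\Pi^\star$ is the unique minimizer over $\cB_n$ or $\cH_n$ of
\[
\|AX-XB\|_F^2+\sigma^2\Big(C_0\big\||A|X-X|B|\big\|_F^2-3\|X\|_F^2\Big),
\]
and this minimizer is the solution of a second-order cone program.
\end{corollary}

\begin{proof}
Take $C_0=3750/\gamma_0$ and $\mu=3\sigma^2$. The layers $A$ and $\sqrt{C_0}\,\sigma|A|$ have gap $C_0\sigma^2\gamma_0=1250\mu$. By Lemma~\ref{lem:noise}(a), the corresponding matrix $G$ satisfies $G_{kk}\le(2+o(1))\sigma^2$ and $G_{ij}\ge-o(\sigma^2)$. Apply Proposition~\ref{prop:det}.
\end{proof}

\section{Proof of Lemma~\ref{lem:gap}}\label{sec:gap}

Let $D$ be a symmetric matrix with eigenvalues $\nu_a$ and orthonormal eigenvectors $u_a$. Its \emph{band} of width $\theta$ is
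\[
\cV_\theta(D)=\operatorname{span}\{u_au_b^\top:|\nu_a-\nu_b|\le\theta\}.
\]
The commutator with $D$ controls everything outside the band. We will show that the commutator with $A$ controls the band itself, apart from the identity.

Call a subspace \emph{$\delta$-thin} in an orthonormal basis $(u_a)$ if it is spanned by $\{u_au_b^\top:(a,b)\in S\}$, where $S\subset[n]^2$ is symmetric and has at most $\delta n$ elements in each row. The following lemma is proved in Appendix~\ref{app:band}.

\begin{lemma}\label{lem:band}
There is an absolute constant $\delta\in(0,1/3]$ such that w.h.p.
\[
\|[A,X]\|_F\ge1.2\,\|X\|_F\qquad\text{for all }X\in\cV\text{ with }\Tr X=0,
\]
in each of the following cases:
\begin{enumerate}
\item[(a)] $A$ is GOE, and $\cV$ is a function of $|A|$ that is $\delta$-thin in some basis;
\item[(b)] $A$ is an Erd\H{o}s--R\'enyi matrix, and $\cV$ is independent of $A$ and $\delta$-thin in the canonical basis.
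\end{enumerate}
\end{lemma}

It is enough for $\cV$ to be thin w.h.p., since it can be replaced by $\{0\}$ otherwise. We also use the fact that, in both models, $\|A\|_2\le L$ w.h.p.\ for an absolute constant $L\ge1$ (Appendix~\ref{app:tools}).

\step{Reduction to the band}
Suppose that $\|A\|_2\le L$ and that
\begin{equation}\label{eq:onband}
\|[A,X]\|_F\ge\tfrac12\|X\|_F\qquad\text{for all }X\in\cV_\theta(D)\text{ with }\Tr X=0 .
\end{equation}
Decompose a traceless matrix as $Y=Y_1+Y_2$, with $Y_1$ in the band and $Y_2$ orthogonal to it. The band contains $I$, so both parts are traceless. We have $\|Y_2\|_F\le\|[D,Y]\|_F/\theta$, and \eqref{eq:onband} gives $\|Y_1\|_F\le2\|[A,Y]\|_F+4L\|Y_2\|_F$. Thus
\begin{equation}\label{eq:reduction}
\|Y\|_F\le2\|[A,Y]\|_F+\frac{4L+1}{\theta}\,\|[D,Y]\|_F .
\end{equation}
So the pair $(A,D)$ has a gap depending only on $\theta$ and $L$.

\step{The Gaussian model}
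Up to a rank-one matrix and a negligible multiple of $I$, the matrix $|A|$ is a Wigner matrix with off-diagonal variance $(1-2/\pi)/n$. Its empirical spectral distribution converges in probability to a semicircle law whose density is below $1$. Hence $\cV_{\delta/3}(|A|)$ is $\delta$-thin w.h.p. Lemma~\ref{lem:band}(a) gives \eqref{eq:onband} for $D=|A|$, and \eqref{eq:reduction} completes this case.

\step{Separating a graph from its degrees}
In the Erd\H{o}s--R\'enyi model, the band of $D_A$ depends on $A$, so Lemma~\ref{lem:band}(b) does not apply directly. We add Laplace noise to the degrees, as in differential privacy \cite{DMNS}, and then use a sequential coupling in the spirit of \cite{KV}. This noise is used only in the proof.

Let $y=\Phi(A\one)$ and $\tilde y=y+\zeta$. The $\zeta_i$ are independent of each other and of $A$, with density $(2\epsilon)^{-1}e^{-|x|/\epsilon}$. Choose absolute constants $\epsilon>0$ and then $0<\theta\le\delta/6$ such that
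\begin{equation}\label{eq:params}
2L\sqrt{2\tau}\le0.1\quad\text{for }\tau:=\dP\big(|\zeta_1-\zeta_2|>\delta/6\big),\qquad\qquad 16\sqrt{3\theta}/\epsilon\le0.1 .
\end{equation}
By the central limit theorem, any two coordinates of $A\one$ converge to independent standard normal variables. So the empirical law of $y$ converges in probability to the uniform law on $[0,1]$, and that of $\tilde y$ converges to a law with density at most $1$. Hence, w.h.p.\ and in the canonical basis, $\cV_\theta(D_A)$ is $3\theta$-thin and $\tilde\cV:=\cV_{\delta/3}(\operatorname{diag}\tilde y)$ is $\delta$-thin.

Changing one edge moves two coordinates of $y$, each by at most $d^{-1/2}$. It therefore multiplies the conditional density of $\tilde y$ by a factor in $[e^{-\beta},e^\beta]$, where $\beta=2/(\epsilon\sqrt d)$. By Bayes' rule, the probability of an edge, given $\tilde y$ and all other edges, lies in $[pe^{-\beta},pe^\beta]$.

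Order the vertex pairs, and let $p_e$ be the probability that $e$ is an edge given $\tilde y$ and the status of the earlier pairs. By averaging, $p_e$ lies in the same interval. Since $p\le2d/n$, for large $n$ we have
\begin{equation}\label{eq:pe}
|p_e-p|\le2\beta p\le\frac{8\sqrt d}{\epsilon n}.
\end{equation}
Now generate $\tilde y$ first, and take i.i.d.\ uniform variables $\omega_e\in[0,1]$ independent of it. Declaring $e$ an edge when $\omega_e\le p_e$ produces the correct joint law of $(A,\tilde y)$. Declaring $e$ an edge when $\omega_e\le p$ produces a matrix $A^\circ$ that has the law of $A$ and is independent of $\tilde y$.

Write
\[
A=A^\circ+R+R',\qquad R_e=(p_e-p)/\sqrt d,\qquad R_{ii}=0 .
\]
By \eqref{eq:pe}, the entries of $R$ are at most $8/(\epsilon n)$ in absolute value. The entries $R'_e$ are martingale differences, bounded by $d^{-1/2}$, with conditional variances at most $8/(\epsilon n\sqrt d)$. The predictable variation of the matrix martingale $R'$ thus has norm at most $8/(\epsilon\sqrt d)$. Since $\sqrt d\gg\log n$, the matrix Freedman inequality \eqref{eq:freedman} gives $\|R'\|_2=o(1)$ w.h.p.

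\step{Transferring the band estimate}
Let $X=X(A)$ minimize $\|[A,X]\|_F$ among traceless matrices of unit Frobenius norm in $\cV_\theta(D_A)$. Let $Y$ be its orthogonal projection onto $\tilde\cV$. This projection keeps the diagonal, so $\Tr Y=0$. It deletes a nonzero entry $X_{ij}$ only if $|\zeta_i-\zeta_j|>\delta/6$. Since $\zeta$ is independent of $A$, Markov's inequality shows that the event
\[
\mathcal M=\big\{\|X-Y\|_F^2\le2\tau\big\}
\]
has conditional probability at least $1/2$ given $A$.

Let $\mathcal E$ be the event that both bands are thin as above, that $\|R'\|_2\le0.05$, that $\|A^\circ\|_2\le L$, and that the conclusion of Lemma~\ref{lem:band}(b) holds for $(A^\circ,\tilde\cV)$. Then $\dP(\mathcal E)=1-o(1)$. On $\mathcal E$, each row and column of $X$ has at most $3\theta n$ nonzero entries. Any $3\theta n$ columns of $R$ form a matrix of Frobenius norm at most $8\sqrt{3\theta}/\epsilon$, so this number bounds both $\|RX\|_F$ and $\|XR\|_F$. On $\mathcal E\cap\mathcal M$, the choices \eqref{eq:params} give $\|Y\|_F\ge0.95$ and
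\[
\|[A,X]\|_F\ge\|[A^\circ,Y]\|_F-2L\|X-Y\|_F-\|[R,X]\|_F-2\|R'\|_2\ge1.2\cdot0.95-0.3>\tfrac12 .
\]
The event $\{\|[A,X]\|_F<1/2\}$ depends only on $A$. Its probability is therefore at most twice that of its intersection with $\mathcal M$, hence at most $2\dP(\mathcal E^c)=o(1)$. So \eqref{eq:onband} and \eqref{eq:reduction} hold w.h.p.\ for $D=D_A$.

\step{Concluding}
It remains to pass from $D_A$ to the layers \eqref{eq:layersER}. No two of the polynomials $\varphi_2,\varphi_3,\varphi_4$ share a root. Hence $\sum_t\varphi_t(x)^2\varphi_t(x')^2$ never vanishes, and it is at least some $c>0$ on $[-L,L]^2$. In an eigenbasis of $A$, this gives
\[
\sum_{t=2}^4\|\varphi_t(A)\,W\,\varphi_t(A)\|_F^2\ge c\|W\|_F^2\qquad\text{for every }W .
\]
With $P=\varphi_t(A)$, we also have
\[
P[D_A,Y]P=[A_t,Y]-[P,Y]D_AP-PD_A[P,Y],
\]
where $\|[P,Y]\|_F\le C\|[A,Y]\|_F$, $\|P\|_2\le C$ and $\|D_A\|_2\le1$. Taking $W=[D_A,Y]$, we get
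\[
\|[D_A,Y]\|_F^2\le C\sum_{t=1}^4\|[A_t,Y]\|_F^2 .
\]
Together with \eqref{eq:reduction}, this proves Lemma~\ref{lem:gap}. \qed

\section{Conclusion}

The transition at $\sigma\approx n^{-1/2}$ is a property of the objective \eqref{eq:old}, and is not forced by convexity or by the Birkhoff polytope. With one extra layer and a reward for the norm, the relaxation stays convex and returns the hidden permutation exactly, up to a sharp threshold of constant order. With layers built from degrees, exactness at constant noise extends to Erd\H{o}s--R\'enyi graphs of polylogarithmic degree.

Three questions are left open here. How much noise can a relaxation of the form \eqref{eq:new} tolerate with the best choice of layers? Does the method give partial recovery at constant average degree? Up to what noise does rounding succeed for the unmodified program \eqref{eq:old}?

\appendix
\section{Proof Details for Lemma~\ref{lem:band}}\label{app:band}

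Put $\ell=\lfloor\frac12\log n\rfloor$, so that $n^{1/\ell}=O(1)$. For a real random variable $\Psi$, write $\|\Psi\|_{L^{2\ell}}=(\dE\Psi^{2\ell})^{1/2\ell}$. By Markov's inequality, $|\Psi|\le3\|\Psi\|_{L^{2\ell}}$ w.h.p.

\subsection{Standard inequalities}\label{app:tools}

\paragraph{Matrix Freedman inequality \cite{Tro}.}
Let $Y$ be a sum of symmetric $n\times n$ martingale differences of norm at most $b$, whose predictable variation has norm at most $v$. Then
\begin{equation}\label{eq:freedman}
\dP(\|Y\|_2\ge x)\le2n\exp\Big(-\frac{x^2}{2v+2bx/3}\Big).
\end{equation}

\paragraph{Talagrand's inequality, in the form of \cite{KR}.}
Let $Y$ be a sum of independent centered Euclidean vectors of norm at most $b$, and let $v=\sup_{\|u\|_2=1}\dE\langle u,Y\rangle^2$. Then
\begin{equation}\label{eq:talagrand}
\dP\Big(\|Y\|_2>2\dE\|Y\|_2+C\big(\sqrt{vx}+bx\big)\Big)\le e^{-x}.
\end{equation}

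\paragraph{Seginer's theorem \cite{Seg}.}
Let $M$ be a $k\times k$ matrix with i.i.d.\ centered entries. For moments of order at most $2\log k$, the norm $\|M\|_2$ is bounded by $C$ times the largest row or column norm of $M$. Suppose that $\sqrt n\le k\le n$ and that the entries have variance $s^2/n$ and are bounded by $d^{-1/2}$. Bernstein's inequality for the squared row and column norms then gives
\begin{equation}\label{eq:seginer}
\big\|\|M\|_2\big\|_{L^{2\ell}}\le C\Big(s\sqrt{k/n}+\sqrt{\log n/d}\Big).
\end{equation}
The same holds for $\mathcal N(0,1/n)$ entries, with $s=1$ and $d=n$.

A triangular part of $M$ is a conditional expectation of $M$. So, by Jensen's inequality, \eqref{eq:seginer} also holds for symmetric matrices with zero diagonal. In the Erd\H{o}s--R\'enyi model this gives, w.h.p.,
\begin{equation}\label{eq:norms}
\|A\|_2,\ \|B\|_2\le L,\qquad\|A-B\|_2\le C\sigma+o(1).
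\end{equation}
For GOE matrices, $\|A\|_2=2+o(1)$ w.h.p.

\subsection{A moment bound}

\begin{lemma}\label{lem:moment}
Let $M$ and $M'$ be independent $n\times n$ matrices whose $n^2$ entries are i.i.d., with the law of $A_{12}$ in either model. Fix $\delta\le1/3$, and let $\cV$ be a deterministic subspace that is $\delta$-thin in the canonical basis. For large $n$, the compression to $\cV$ of each of the maps
\[
X\mapsto MXM',\qquad X\mapsto MM'X,\qquad X\mapsto XMM'
\]
has operator norm at most $C\sqrt\delta$ in $L^{2\ell}$.
\end{lemma}

\begin{proof}
We compare trace moments with those of a smaller matrix, as in \cite{BvH}. All moments of the entries are non-negative; in the Bernoulli case this uses $p\le1/2$. Let $S$ be the support set of $\cV$, let $k=\lceil\delta n\rceil$, and let $M_0$ be the upper-left $2k\times2k$ corner of $M$. For large $n$, \eqref{eq:seginer} gives $\|\|M_0\|_2\|_{L^{2\ell}}\le C\sqrt\delta$. We also have $2\ell\le k$, and hence
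\begin{equation}\label{eq:count}
k^v\le2k(2k-1)\cdots(2k-v+1)\qquad\text{for }v\le2\ell .
\end{equation}

\paragraph{Control of $MXM'$.}
The compression $T$ has entries $M_{ii'}M'_{j'j}$, indexed by $(i,j),(i',j')\in S$. Therefore
\[
\dE\Tr(TT^\top)^\ell=\sum_{\mathbf j\in[n]^{2\ell}}w'(\mathbf j)\sum_{\substack{\mathbf i\in[n]^{2\ell}\\ (i_a,j_a)\in S\ \forall a}}w(\mathbf i),
\]
where $w(\mathbf i)\ge0$ and $w'(\mathbf j)\ge0$ are the terms of $\dE\Tr(MM^\top)^\ell$ and $\dE\Tr(M'^\top M')^\ell$. The weight $w(\mathbf i)$ depends only on which coordinates of $\mathbf i$ coincide.

Fix $\mathbf j$ and a pattern of coincidences with $v$ distinct values. At most $k^v$ sequences $\mathbf i$ with this pattern satisfy the constraints. By \eqref{eq:count}, this is at most the number of sequences in $[2k]^{2\ell}$ with the same pattern. Hence
\[
\dE\Tr(TT^\top)^\ell\le\dE\Tr(M_0M_0^\top)^\ell\cdot\dE\Tr(M'^\top M')^\ell\le n^2(C\sqrt\delta)^{2\ell}.
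\]

\paragraph{Control of $MM'X$.}
This compression acts separately on each of the $n$ columns, by a principal submatrix of $MM'$ of size at most $k$. Each such block is distributed as a submatrix of the $k\times k$ corner $T$ of $MM'$.

The expansion of $\dE\Tr(TT^\top)^\ell$ has $2\ell$ inner indices ranging over $[n]$, one for each factor $T$ or $T^\top$. Each of them is the column index of exactly one factor from $M$. The entries are centered, so a term vanishes unless every value taken by the inner indices occurs at least twice. There are thus at most $\ell$ distinct values.

By \eqref{eq:count}, restricting the inner indices to $[2k]$ loses a factor of at most $(n/k)^\ell\le\delta^{-\ell}$. After this restriction, $T$ is a product of submatrices of two independent copies of $M_0$. Hence
\[
\dE\Tr(TT^\top)^\ell\le\delta^{-\ell}\,k\,(C\sqrt\delta)^{4\ell}\le n\,(C^2\sqrt\delta)^{2\ell}.
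\]
Sum over the $n$ blocks and take $2\ell$-th roots. The third map follows by transposition, since $S$ is symmetric.
\end{proof}

\subsection{The Erd\H{o}s--R\'enyi case}

Condition on $\cV$. Write $A=\sum_e\xi_e\Lambda_e$, where $\Lambda_{\{i,j\}}$ has ones in positions $(i,j)$ and $(j,i)$ and zeros elsewhere. Then
\begin{equation}\label{eq:split}
\|[A,X]\|_F^2=\sum_e\xi_e^2\|[\Lambda_e,X]\|_F^2+\Xi(X),\qquad
\Xi(X)=\sum_{e\ne f}\xi_e\xi_f\big\langle[\Lambda_e,X],[\Lambda_f,X]\big\rangle .
\end{equation}

\paragraph{The diagonal terms.}
Let $Q_{ij}=A_{ij}^2$ and $r=Q\one$. The first sum in \eqref{eq:split} equals
\[
\sum_{i,j}(r_i+r_j)X_{ij}^2-2\sum_{i,j}Q_{ij}\big(X_{ii}X_{jj}+X_{ij}X_{ji}\big).
\]
Put $v=n\,\dE\xi_e^2$, which here equals $1$. We have $0\le Q_{ij}\le1/d$ and $d\gg\log n$. Bernstein's inequality and \eqref{eq:freedman} therefore give $\max_i|r_i-v|=o(1)$ and $\|Q-vJ/n\|_2=o(1)$ w.h.p. Uniformly over traceless $X$, the first sum is thus $(2v+o(1))\|X\|_F^2$.

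\paragraph{The cross terms.}
Suprema below are over $X\in\cV$ with $\|X\|_F\le1$. We use the standard decoupling argument. Let $A'=\sum_e\xi'_e\Lambda_e$ be an independent copy of $A$. The form $\Xi$ is four times the average, over all sets $\mathcal I$ of vertex pairs, of its partial sum over $e\in\mathcal I$ and $f\notin\mathcal I$. Replacing $\xi_f$ by $\xi'_f$ in this partial sum does not change its law, and makes it a conditional expectation of $\langle[A,X],[A',X]\rangle$. By Jensen's inequality,
\begin{equation}\label{eq:decouple}
\big\|\sup|\Xi(X)|\big\|_{L^{2\ell}}
\le4\,\big\|\sup|\langle[A,X],[A',X]\rangle|\big\|_{L^{2\ell}}
\le16\,\big\|\sup|\langle[M,X],[M',X]\rangle|\big\|_{L^{2\ell}} .
\end{equation}
For the second inequality, split $A$ and $A'$ into their triangular parts, which are distributed as conditional expectations of the matrices $M$ and $M'$ of Lemma~\ref{lem:moment}. Finally,
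\[
\langle[M,X],[M',X]\rangle=\big\langle X,\ M^\top M'X-M^\top XM'-M'XM^\top+XM'M^\top\big\rangle .
\]
Lemma~\ref{lem:moment} applies to each of the four terms, so $\sup|\Xi|\le C\sqrt\delta$ w.h.p. For a small absolute $\delta$, \eqref{eq:split} is then at least $1.9\|X\|_F^2$ for all traceless $X\in\cV$. This proves case (b).

\subsection{The Gaussian case}

Choose an absolute constant $K$ such that $v:=\dE[x^2\one_{|x|\le K}]\ge0.999$ for a standard normal $x$. Let $\bar A$ be obtained from $A$ by setting to zero the diagonal and all entries larger than $K/\sqrt n$ in absolute value. By the Bai--Yin theorem \cite{BY}, $\|A-\bar A\|_2\le2\sqrt{1-v}+o(1)\le0.07$ w.h.p.

Apply \eqref{eq:split} to $\bar A$. The diagonal terms are handled as before, with $d=n/K^2$. For the cross terms, condition on $|A|$, which fixes $\cV$. The entries of $\bar A$ are then independent signs multiplied by fixed numbers in $[0,K/\sqrt n]$. So the first inequality in \eqref{eq:decouple} holds conditionally.

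By the contraction principle \cite[Section 4.2]{LT}, replacing such entries by independent $\mathcal N(0,1/n)$ variables inside a seminorm costs a factor of at most $K\sqrt{\pi/2}$ in $L^{2\ell}$. Do this for each of the two decoupled matrices, and then apply the second inequality in \eqref{eq:decouple}. The matrices $M$ and $M'$ are now Gaussian, so their law is invariant under orthogonal conjugation. We may therefore apply Lemma~\ref{lem:moment} in the basis in which $\cV$ is thin. This gives $\sup|\Xi|\le CK^2\sqrt\delta$ w.h.p.

For a small absolute $\delta$, every traceless $X\in\cV$ thus satisfies
\[
\|[A,X]\|_F\ge\|[\bar A,X]\|_F-0.14\|X\|_F\ge\big(\sqrt{1.9}-0.14\big)\|X\|_F\ge1.2\|X\|_F .
\]
This proves case (a). \qed

\section{Proof of Lemma~\ref{lem:noise}}\label{app:noise}

\paragraph{The Gaussian model.}
For $t=1,2$ we have $|(E_t)_{ij}|\le\sigma|Z_{ij}|$, and
\[
G^{(t)}_{ij}=\sum_l\Big((A_t)_{il}(E_t)_{lj}-(E_t)_{il}(B_t)_{lj}\Big).
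\]
The summands with $l\notin\{i,j\}$ are independent, and every summand has sub-exponential norm at most $C\sigma/n$.

If $i=j$, the summand is $(E_t)_{il}^2$. For $l\ne i$, its mean is $\sigma^2/n$ when $t=1$ and $(h(\sigma)-\sigma^2)/n$ when $t=2$. If $i\ne j$ and $l\notin\{i,j\}$, the pairs $\{i,l\}$ and $\{l,j\}$ carry independent variables, so the mean is $(\dE(E_t)_{12})^2$. This equals $0$ when $t=1$ and $\kappa/n$ when $t=2$. The remaining summands are $O(\sigma\log n/n)$ uniformly, w.h.p. Bernstein's inequality and a union bound prove (a).

\paragraph{The Erd\H{o}s--R\'enyi model.}
The bounds on the rows of the $A_t$ and of $E_1$ follow from \eqref{eq:norms}. For $t\ge2$, the same estimates give
\[
\big\|E_t-\varphi_t(A)(D_A-D_B)\varphi_t(A)\big\|_2\le C\sigma+o(1).
\]
It therefore suffices to prove that $\|(D_A-D_B)w\|_2\le C\sigma+o(1)$ for each of the $3n$ columns $w$ of the matrices $\varphi_t(A)$.

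By Bernstein's inequality, w.h.p.\ all entries of $A^2-I$ are at most $C\sqrt{\log n/d}$ in absolute value, and all degrees of the first graph are at most $2np$. Condition on such an $A$ with $\|A\|_2\le L$. Then
\[
\|w\|_2\le C,\qquad\|w\|_\infty\le C\sqrt{\log n/d}.
\]
Let $\rho=1-\sigma^2/2$ and write $B=\rho A+W$. Given $A$, the entries of $W$ above the diagonal are independent, centered and bounded by $d^{-1/2}$. Their variances are at most $\sigma^2/(2d)$ on edges of the first graph and at most $p\sigma^2/(2d)$ elsewhere. These variances thus sum to at most $C\sigma^2$ in each row.

Both $\Phi'(x)$ and $|x|\Phi'(x)$ are bounded by $1$, so
\[
|(D_A-D_B)_{kk}|\le\log(1/\rho)+|(W\one)_k|\le\sigma^2+|(W\one)_k| .
\]
It remains to bound the vector
\[
Y=\operatorname{diag}(w)W\one=\sum_{k<l}W_{kl}\,(w_k\mathbf e_k+w_l\mathbf e_l),
\]
where $(\mathbf e_k)$ is the canonical basis. We have $\dE\|Y\|_2^2\le C\sigma^2\|w\|_2^2$, and $\dE\langle u,Y\rangle^2\le C\sigma^2\|w\|_\infty^2$ for every unit vector $u$. Each summand has norm at most $2\|w\|_\infty/\sqrt d$. Apply \eqref{eq:talagrand} with $x=2\log n$. Since $d\ge\frac12\log^3n$, with probability at least $1-n^{-2}$,
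\[
\|Y\|_2\le C\sigma+C\sigma\frac{\log n}{\sqrt d}+C\frac{\log^{3/2}n}{d}\le C\sigma+o(1).
\]
A union bound over the $3n$ columns proves (b). \qed

\end{document}
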